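# Near-Least Prices in Linear Energy Markets: A Dual Regularization with a Sharp Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the dispatch problem of an energy market is degenerate, the system operator must choose among many clearing prices. For a single bus, Luna, Sagastizábal, Filiberti, Gabriel and Solodov showed that a vanishing dual penalty selects the least one. With transmission or ramping constraints, a least price vector need not exist. We determine the best possible extension of their theorem to linear dispatch models, for fixed bids and clearing prices that are bounded below. To each model we associate an integer $\kappa$, read from its elementary redispatch directions. We propose a calibrated regularization that, for small parameters, returns a minimal clearing price $\bar\pi$ satisfying $\bar\pi\le\frac1\kappa\pi^0+(1-\frac1\kappa)u$ for every clearing price $\pi^0$. Here $u$ is the componentwise maximum of minimal clearing prices computed by the scheme. For each model with $\kappa\ge2$, the weight $1/\kappa$ is optimal, and a convex penalty of prices and rents fixed in advance guarantees no positive weight. For DC networks with positive finite line limits, $\kappa=1$ exactly when the network is radial. With $c$ independent loops, $\kappa\le c+1$, and this bound is attained for every $c$.

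## 1 Introduction

Energy is commonly paid at the Lagrange multipliers of a dispatch problem solved by an independent system operator (ISO). These multipliers may not be unique. The ambiguity matters both for settlements and for price manipulation [10]. Several rules have been proposed to resolve it, based for instance on surplus allocation [5] or on minimizing squared prices [14].

In their study of equilibrium problems with equilibrium constraints (EPECs), Luna et al. [12] penalize the agents' rents in the dual ISO problem. For one bus, their main result [12, Theorem 5] shows that, as the penalty vanishes, prices and rents converge to a dual solution that is *below every other dual solution*. For a general linear program, [12, Theorem 15] gives a weaker conclusion: accumulation points minimize the penalty over the dual solutions. This says nothing about the price at a given bus, which can be the highest one that clears the market.

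Two lines of research bear on this gap. The first is exact regularization, by which a small convex perturbation of a linear program already selects the limit point [13], [7]. Recent works quantify how small it must be [8], [6]. These results concern the value of the penalty, not individual prices. The second line concerns least elements, which exist for polyhedra with Leontief structure [3] and for equilibrium prices of substitute goods [9]; see also the description of substitutes by directions of demand change in [2]. Meshed networks and ramping limits lack this structure. For them, we are not aware of an earlier sharp componentwise guarantee.

We obtain such a guarantee for every linear dispatch model, with fixed bids and clearing prices bounded below. Theorem 9 shows that a calibrated regularization retains the comparison with all dual solutions, with a weight $1/\kappa$, and that no choice of clearing price does better in the worst case. The statement of [12, Theorem 5] holds for all bids precisely when $\kappa=1$. In a DC network, Theorem 14 shows that the weight is at least $1/(1+c_K)$, where $c_K$ counts the independent loops affected by congestion. For example, one loop gives a weight of at least $1/2$, whatever the number of buses.

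Our tools are classical. Elementary vectors are due to Rockafellar [15], and our averaging step is the one used to derive the Minkowski–Radon theorem from Helly's theorem [4]. The penalty is an augmented Tchebycheff function [17], scaled as in the Kalai–Smorodinsky bargaining solution [11]. The case $\kappa=1$ is close to the theory in [3], [9]. The contribution is the exact constant for each model, the regularization that attains it, and the bounds on that constant for networks.

Section 2 describes the market and defines $\kappa$. Section 3 presents the regularization and the main theorem, and Section 4 interprets the scheme in primal terms. Section 5 treats networks, storage and ramps. Some remarks close the paper.

## 2 The market and its clearing prices

Inequalities, maxima and positive parts of vectors are componentwise. The unit vectors are $\mathbf e_i$, the vector of ones is $\mathbf 1$, and $\sigma_C$ is the support function of a set $C$.

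### 2.1 The dispatch model

There are $n$ *products*, each one being energy at a given bus and period. Agent $j\in\{1,\dots,N\}$ offers a quantity $g_j\ge0$ of product $i(j)$ at a price $p_j\in\mathbb R$. Let $A$ be the matrix with columns $\mathbf e_{i(j)}$.

The rest of the system is described by a proper polyhedral convex function $W:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Its value $W(v)$ is the cost of delivering the net quantities $v$ by means of lines, storage and other devices. Given the demand $d$, the ISO solves

$$
\min_{l,v}\ \{\,p^\top l+W(v)\ :\ Al+v=d,\ 0\le l\le g\,\}.\tag{1}
$$

We call $W$ the *model* and $(A,p,g,d)$ the *data*. The dual problem is

$$
\max_{\pi,\lambda}\ \{\,d^\top\pi-g^\top\lambda-W^*(\pi)\ :\ A^\top\pi-\lambda\le p,\ \lambda\ge0\,\}.\tag{2}
$$

The smallest rent vector compatible with $\pi$ is $\lambda(\pi):=[A^\top\pi-p]^+$. We set

$$
D(\pi):=d^\top\pi-g^\top\lambda(\pi)-W^*(\pi),\qquad \Pi:=\arg\max D,
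$$

and call the elements of $\Pi$ *clearing prices*. If $\pi\in\Pi$, then $(\pi,\lambda(\pi))$ solves (2). Conversely, every solution $(\pi^0,\lambda^0)$ of (2) has $\pi^0\in\Pi$ and $\lambda^0\ge\lambda(\pi^0)$. A clearing price is *minimal* if no other one lies below it, and *least* if it lies below all of them.

Both settings of [12] are covered. The single bus corresponds to $n=1$, with $W$ the indicator function of $\{0\}$. For a solvable linear program $\min\{c^\top y:By=b,\ y\ge0\}$ with multipliers $\mu$ and prices $P\mu$, take $N=0$, $d=0$, and let $W(v)$ be the optimal value for the right-hand side $b+P^\top v$.

**Proposition 1 (Description of the clearing prices)**

*(i) Let $(l^*,v^*)$ solve (1). Then $\Pi=\partial W(v^*)\cap Q\neq\emptyset$, where $Q=\{\pi:q^-\le\pi\le q^+\}$ and*

$$
q_i^-=\max\{p_j:i(j)=i,\ l_j^*>0\},\qquad q_i^+=\min\{p_j:i(j)=i,\ l^*_j<g_j\},
$$

*with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.*

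*(ii) If $v\in\operatorname{dom}W$ and a bounded box $Q=[q^-,q^+]$ meets $\partial W(v)$, there are data with two agents per product and $d>0$ for which $\Pi=\partial W(v)\cap Q$.*

*Proof.* By linear programming duality, a feasible pair $(l,v)$ and a vector $\pi$ are optimal if and only if $(l,v)$ minimizes the Lagrangian. This means that $\pi\in\partial W(v)$, that $p_j\le\pi_{i(j)}$ when $l_j>0$, and that $p_j\ge\pi_{i(j)}$ when $l_j<g_j$. Item (i) follows.

For item (ii), let one agent offer a quantity $G_i>\max(0,-v_i)$ of product $i$ at price $q_i^-$, and let another offer one unit at price $q_i^+$. Put $d=v+G$. Dispatching the first agents fully and the second ones not at all satisfies the conditions above with any $\pi\in\partial W(v)\cap Q$. Now apply item (i). ∎

**Assumption 2 (Conditions on the data and the penalty)**

*(a) The data are* regular*: problem (1) has a solution and $\Pi$ is bounded below.*

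*(b) The penalty $h:\mathbb R^n\to\mathbb R$ is convex, and $h(\pi)<h(\pi')$ for all distinct $\pi\le\pi'$ in $\Pi$.* □

The set $\Pi$ is bounded below if, for instance, some bid is dispatched for each product. It may be unbounded above. Under (a), the *lowest prices*

$$
\underline\pi_i:=\min\{\pi_i:\pi\in\Pi\}
$$

are well defined, and a least clearing price exists exactly when $\underline\pi\in\Pi$. Two penalties satisfying (b) are $\mathbf 1^\top\pi$ and $\sum_i\exp(\pi_i)$.

Under Assumption 2, $h$ has bounded sublevel sets on $\Pi$. Indeed, a nonzero recession direction of such a set would be nonnegative by (a). The convex function $h$ would be nonincreasing along it, which (b) forbids.

After eliminating $\lambda$, the scheme of [12] takes the form

$$
\max_\pi\ D(\pi)-\beta h(\pi),\qquad\beta>0,\tag{3}
$$

where $h$ depends on $\pi$ through $\lambda(\pi)$.

### 2.2 A market with one loop

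**Example 3 (No least price)** Three buses form a triangle with unit susceptances. The line from bus 1 to bus 2 has limit 1, and the other lines have limit 2. An agent at bus 1 offers one unit at price 20, and an agent at bus 3 offers two units at price 50. The only demand is two units at bus 2.

Each agent produces one unit, and the line from 1 to 2 is congested. The optimality conditions, derived in Section 5.1, require $\pi_3=(\pi_1+\pi_2)/2$ and $\pi_1\le\pi_2$. Hence

$$
\Pi=\{(t,\,100-t,\,50):20\le t\le50\},\qquad \underline\pi=(20,50,50)\notin\Pi .
$$

The rents are $(t-20,0)$, so the penalties of [12] select $t=20$. Bus 2 then pays 80, its highest clearing price. The scheme of Section 3 returns $(35,65,50)$. □

### 2.3 The coupling number

We use two standard facts on polyhedral functions [16, §§19, 23]. For $v\in\operatorname{dom}W$, the set $\partial W(v)$ is a nonempty polyhedron, and

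$$
W(v+y)=W(v)+\sigma_{\partial W(v)}(y)\quad\text{for all $y$ near }0.\tag{4}
$$

Consider the subspace

$$
U(v):=\{z:\ z^\top\pi\text{ is constant for }\pi\in\partial W(v)\}.
$$

By (4), $z\in U(v)$ if and only if $W$ is finite and affine on $[v-\varepsilon z,v+\varepsilon z]$ for some $\varepsilon>0$. Thus $U(v)$ gathers the redispatch directions that can be followed both ways at the same marginal cost.

A nonzero $z\in U(v)$ is *elementary* if every $y\in U(v)$ with $\operatorname{supp}y\subseteq\operatorname{supp}z$ is a multiple of $z$.

**Definition 4 (Coupling and conflict numbers)** The *coupling number* $\kappa=\kappa(W)$ is the largest number of positive entries in an elementary vector of a subspace $U(v)$, over all $v\in\operatorname{dom}W$. If there are no such vectors, $\kappa=1$.

The *conflict number* $\nu=\nu(\Pi)$ is the smallest positive integer with the following property. Whenever $t\in\mathbb R^n$ and no $\pi\in\Pi$ satisfies $\pi\le t$, there is a set $I$ of at most $\nu$ products such that no $\pi\in\Pi$ satisfies $\pi_i\le t_i$ for all $i\in I$. □

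The number $\kappa$ depends only on the model, while $\nu$ also depends on the data. In Example 3, the direction $(1,1,-2)$ leaves the congested flow unchanged. It is elementary and has two positive entries, which correspond to the two buses whose prices conflict.

## 3 A calibrated dual ISO problem

The scheme has two steps. The first one favors each product in turn. For $\alpha>0$ and $k=1,\dots,n$, take

$$
\pi^k\in\arg\max_\pi\ D(\pi)-\alpha\pi_k-\alpha^2h(\pi),\qquad\text{and set}\quad u:=\max_k\pi^k .\tag{5}
$$

For small $\alpha$, we shall see that $\pi^k_k=\underline\pi_k$, so this step provides both $\underline\pi$ and $u$. The second step solves

$$
\max_{\pi,\theta}\ \{\,D(\pi)-\beta\theta-\beta^2h(\pi)\ :\ \pi\le\underline\pi+\theta(u-\underline\pi),\ \theta\ge0\,\}.\tag{6}
$$

When $h$ is polyhedral, these are $n+1$ linear programs. Neither step requires knowing $\kappa$ or $\nu$.

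Item (i) of the next lemma is known [13], [7]. We include its short proof, which also yields item (ii).

**Lemma 5 (Exact regularization)** *Let $f$ be proper polyhedral convex, with $X_1=\arg\min f\ne\emptyset$. Let $r$ be linear, and let $h$ be finite and convex.*

*(i) If $X=\arg\min_{X_1}h$ is nonempty, then $\arg\min(f+\beta h)=X$ for all small $\beta>0$.*

*(ii) If $X_2=\arg\min_{X_1}r$ and $X_3=\arg\min_{X_2}h$ are nonempty, then $\arg\min(f+\beta r+\beta^2h)=X_3$ for all small $\beta>0$.*

*Proof.* Take $x\in X$. There is $s\in\partial h(x)$ such that $-s$ is normal to $X_1$ at $x$. Since $f$ is polyhedral and $0\in\partial f(x)$, this normal cone is the cone generated by $\partial f(x)$. Hence $-\beta_0s\in\partial f(x)$ for some $\beta_0>0$, and $x$ minimizes $f+\beta_0h$.

For $0<\beta<\beta_0$, the function $f+\beta h$ is a convex combination, with positive weights, of $f$ and $f+\beta_0h$. These two functions share the minimizer $x$. So the minimizers of $f+\beta h$ are their common minimizers, which form the set $X$.

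For item (ii), use item (i) to choose $\beta_1>0$ such that $f_1=f+\beta_1r$ has solution set $X_2$. By item (i) again, $f_1+\beta\beta_1h$ has solution set $X_3$ for small $\beta$. The same argument then applies to

$$
f+\beta r+\beta^2h=\Big(1-\frac{\beta}{\beta_1}\Big)f+\frac\beta{\beta_1}\,(f_1+\beta\beta_1h).\qquad∎
$$

The next three lemmas concern the geometry of $\Pi$.

**Lemma 6 (A compromise price)** *For regular data, let $\pi^1,\dots,\pi^n\in\Pi$ satisfy $\pi_k^k=\underline\pi_k$, and let $u=\max_k\pi^k$. Then some $\pi\in\Pi$ satisfies*

$$
\pi\le t:=\tfrac1\nu\,\underline\pi+\big(1-\tfrac1\nu\big)u .
$$

*Proof.* Let $I$ have $m$ elements, with $1\le m\le\nu$. The average of the vectors $\pi^k$, $k\in I$, belongs to $\Pi$. For $i\in I$, its $i$th component is at most $\frac1m\underline\pi_i+(1-\frac1m)u_i$, which is at most $t_i$. Thus any $\nu$ of the bounds $\pi_i\le t_i$ can be met together. By the definition of $\nu$, all of them can. ∎

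**Lemma 7 (Conflicts have elementary certificates)** *If (1) has a solution, then $\nu(\Pi)\le\kappa(W)$.*

*Proof.* Write $\Pi=C\cap Q$ with $C=\partial W(v^*)$, as in Proposition 1. Suppose no clearing price lies below $t$, and let $Q_t=\{\pi\in Q:\pi\le t\}$. If $Q_t$ is empty, then $t_i<q_i^-$ for some $i$, and $I=\{i\}$ suffices.

Otherwise $C$ and $Q_t$ are disjoint nonempty polyhedra, so they can be strongly separated [16, Corollary 19.3.3]. In other words, the function

$$
\Phi(z):=\sigma_{Q_t}(z)+\sigma_C(-z)
$$

is negative at some $z^0$. Let $\Delta$ be the simplex of vectors $z$ with $\|z\|_1=1$ and $\operatorname{sign}z_i\in\{0,\operatorname{sign}z_i^0\}$ for all $i$. On $\Delta$, the function

$$
\sigma_{Q_t}(z)=\sum_{z^0_i>0}z_i\min(q_i^+,t_i)+\sum_{z_i^0<0}z_iq_i^-\tag{7}
$$

is linear, and its coefficients are finite because $\Phi(z^0)<0$. The minimizers of the closed convex function $\Phi$ on $\Delta$ form a nonempty compact convex set. Let $z$ be an extreme point of this set. Then $\Phi(z)<0$.

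By (4), there is $\rho>0$ such that

$$
W(v^*-\rho y)=W(v^*)+\rho\,\sigma_C(-y)\quad\text{whenever }\|y\|_1\le2.\tag{8}
$$

The point $v=v^*-\rho z$ lies in $\operatorname{dom}W$. Moreover $z\in U(v)$, by (8) and the positive homogeneity of $\sigma_C$.

We claim that $z$ is elementary. Suppose $y\in U(v)$ has its support in that of $z$ and is not a multiple of $z$. After subtracting a multiple of $z$, we may assume that $y\neq0$ and $\sum_i\operatorname{sign}(z_i)y_i=0$. For small $\varepsilon>0$, the segment $[z-\varepsilon y,z+\varepsilon y]$ lies in $\Delta$, and $\Phi$ is affine on it by (7) and (8). Its midpoint minimizes $\Phi$ on $\Delta$, so both endpoints do. This contradicts the choice of $z$.

Consequently $I=\{i:z_i>0\}$ has at most $\kappa$ elements. Suppose some $\pi\in\Pi$ satisfies $\pi_i\le t_i$ for all $i\in I$. Then $z^\top\pi\le\sigma_{Q_t}(z)$ by (7), while $-z^\top\pi\le\sigma_C(-z)$. Adding these inequalities gives $\Phi(z)\ge0$, a contradiction. ∎

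**Lemma 8 (Least favorable bids)** *If $\kappa\ge2$, there are regular data with the following property. For any $\pi^1,\dots,\pi^n$ and $u$ as in Lemma 6, every $\pi\in\Pi$ has a component $i$ such that*

$$
\underline\pi_i<u_i\quad\text{and}\quad\pi_i\ge\tfrac1\kappa\,\underline\pi_i+\big(1-\tfrac1\kappa\big)u_i .
$$

*Proof.* Let $z\in U(v)$ be elementary, with support $S$ and a set $I$ of $\kappa$ positive entries. Take $\pi^\circ$ in the relative interior of $\partial W(v)$. The affine hull of $\partial W(v)$ is $\pi^\circ+U(v)^\perp$.

Restrict the vectors of $U(v)^\perp$ to the coordinates in $S$. The orthogonal complement of the resulting subspace of $\mathbb R^S$ is

$$
\{y_S:y\in U(v),\ \operatorname{supp}y\subseteq S\}=\mathbb Rz_S .
$$

So the restriction maps $U(v)^\perp$ onto $z_S^\perp$ and has a linear right inverse. This gives the following lifting property.

**(L)** For every sufficiently small $\xi\in\mathbb R^S$ with $z_S^\top\xi=0$, there is $\pi\in\partial W(v)$ with $\pi_S=\pi^\circ_S+\xi$ and $\|\pi-\pi^\circ\|_\infty\le1$.

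For small $\varepsilon>0$, apply Proposition 1(ii) to the box with sides

$$
Q_i=\begin{cases}[\pi_i^\circ-1,\ \pi_i^\circ+\varepsilon/z_i]&\text{if }z_i>0,\\ \{\pi_i^\circ\}&\text{if }z_i<0,\\ [\pi_i^\circ-1,\ \pi_i^\circ+1]&\text{if }z_i=0.\end{cases}
$$

The data are regular because $Q$ is bounded. For $\pi\in\Pi$ and $i\in I$, define

$$
s_i(\pi):=\frac{\varepsilon-z_i(\pi_i-\pi_i^\circ)}{\kappa\varepsilon}.
$$

These numbers are nonnegative. They sum to one, because $z^\top\pi=z^\top\pi^\circ$ on $\partial W(v)$.

Fix $k\in I$. Apply (L) with $z_k\xi_k=-(\kappa-1)\varepsilon$, with $z_i\xi_i=\varepsilon$ for $i\in I\setminus\{k\}$, and with $\xi=0$ on $S\setminus I$. This yields a clearing price with $s_k=1$. Therefore $\pi_k=\underline\pi_k$ holds exactly when $s_k(\pi)=1$, and in that case the other $s_i(\pi)$ vanish.

Since $\kappa\ge2$, it follows that $u_i=\pi_i^\circ+\varepsilon/z_i>\underline\pi_i$ for every $i\in I$. Hence

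$$
\pi_i=s_i(\pi)\,\underline\pi_i+(1-s_i(\pi))\,u_i\qquad\text{for }\pi\in\Pi,\ i\in I.
$$

At least one $s_i(\pi)$ is at most $1/\kappa$, which concludes the proof. ∎

Lemma 6 forces $\nu\ge\kappa$ for the data of Lemma 8. Together with Lemma 7, this gives

$$
\kappa(W)=\max\{\nu(\Pi):\text{regular data}\}.\tag{9}
$$

We can now state the main result.

**Theorem 9 (Behavior of the calibrated dual ISO problems)** *Let Assumption 2 hold. For all small $\alpha>0$, the problems in (5) have solutions, and each solution $\pi^k$ is a minimal clearing price with $\pi^k_k=\underline\pi_k$. Fix such solutions and the corresponding $u$. Then there is $\bar\beta>0$ such that the following hold for $0<\beta<\bar\beta$.*

*(i) The solution set of (6) is nonempty and does not depend on $\beta$. It is a singleton if $h$ is strictly convex.*

*(ii) For every solution $(\bar\pi,\bar\theta)$, the vector $\bar\pi$ is a minimal clearing price, and $(\bar\pi,\lambda(\bar\pi))$ solves (2).*

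*(iii) We have $\bar\theta\le1-1/\nu\le1-1/\kappa$. For every solution $(\pi^0,\lambda^0)$ of (2),*

$$
\bar\pi\le\tfrac1\kappa\,\pi^0+\big(1-\tfrac1\kappa\big)u,\qquad\lambda(\bar\pi)\le\tfrac1\kappa\,\lambda^0+\big(1-\tfrac1\kappa\big)\lambda(u).\tag{10}
$$

*The same inequalities hold with $\nu$ in place of $\kappa$.*

*Moreover, the weight $1/\kappa$ is optimal for every model with $\kappa\ge2$. There are regular data for which, given any $\omega>1/\kappa$, no clearing price $\pi$ satisfies $\pi\le\omega\pi^0+(1-\omega)u$ for all $\pi^0\in\Pi$.*

*Proof.* Apply Lemma 5(ii) with $f=-D$ and $r(\pi)=\pi_k$. The set $X_3$ is nonempty because $h$ has bounded sublevel sets on $\Pi$. So, for small $\alpha$, the vector $\pi^k$ minimizes $h$ on $\{\pi\in\Pi:\pi_k=\underline\pi_k\}$. Any other clearing price below $\pi^k$ would lie in this set and have a smaller penalty. Hence $\pi^k$ is minimal.

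Next, let $f(\pi,\theta)$ equal $-D(\pi)$ on the feasible set of (6) and $+\infty$ elsewhere, and let $r(\pi,\theta)=\theta$. Since $(\pi^1,1)$ is feasible,

$$
X_1=\{(\pi,\theta):\pi\in\Pi,\ \theta\ge0,\ \pi\le\underline\pi+\theta(u-\underline\pi)\}.
$$

The variable $\theta$ attains a minimum $\bar\theta$ on this polyhedron. The corresponding prices form a nonempty compact set, on which $h$ attains its minimum. Lemma 5(ii) now gives item (i), and shows that $\bar\pi\in\Pi$. A different clearing price below $\bar\pi$ would be feasible with the same $\bar\theta$ and have a smaller penalty. This proves item (ii).

Lemma 6 gives $\bar\theta\le1-1/\nu$, and Lemma 7 gives $\nu\le\kappa$. Since $u\ge\underline\pi$, for $m\in\{\nu,\kappa\}$ we obtain

$$
\bar\pi\le\tfrac1m\,\underline\pi+\big(1-\tfrac1m\big)u\le\tfrac1m\,\pi^0+\big(1-\tfrac1m\big)u .
$$

The bound on rents follows because each component of $\lambda(\cdot)$ is convex and nondecreasing, and $\lambda(\pi^0)\le\lambda^0$.

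For the last assertion, take the data of Lemma 8. Given $\pi\in\Pi$, let $i$ be the component provided by that lemma, and choose $\pi^0=\pi^i$. ∎

The bound has a simple reading when all clearing prices are at most a value of lost load $V$. In that case

$$
V-\bar\pi_i\ \ge\ \frac{V-\underline\pi_i}{\kappa}\qquad\text{for all }i .
$$

Thus the consumers of all products simultaneously keep at least a fraction $1/\kappa$ of the largest surplus that any clearing price would give them.

We next identify the models for which no calibration is needed.

**Corollary 10 (Range of validity of the least-price theorem)** *For a model $W$, the following are equivalent.*

*(a) $\kappa(W)=1$.*

*(b) For all regular data, there is a least clearing price.*

*(c) For all regular data, any two penalties satisfying Assumption 2(b) give the same solutions to (3) for small $\beta$.*

*In this case $\underline\pi$ is the unique solution of (3) for small $\beta$, and $(\underline\pi,\lambda(\underline\pi))$ lies below every solution of (2).*

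*Proof.* Lemmas 6 and 7 show that (a) implies (b). A least clearing price is the unique minimizer of $h$ on $\Pi$. By Lemma 5(i), (b) therefore implies (c) and the final assertion.

If $\kappa\ge2$, take the data constructed in Lemma 8 and the penalties $\pi_k+\eta\mathbf 1^\top\pi$, for $k\in I$ and small $\eta>0$. Since $\Pi$ is compact, the minimizers of the $k$th penalty on $\Pi$ have $s_k>1/2$. This cannot hold for two indices at once, so (c) fails by Lemma 5(i). ∎

For the single bus with $0<d\le\sum_jg_j$, we have $U(0)=\{0\}$ and hence $\kappa=1$. The rent penalties of [12, Assumption 3] satisfy Assumption 2(b), and $\underline\pi=q^-$ is the highest dispatched bid. Corollary 10 thus contains the four items of [12, Theorem 5].

When $\kappa\ge2$, a penalty chosen in advance cannot replace the calibration.

**Proposition 11 (Fixed penalties give no guarantee)** *Suppose $\kappa\ge2$. Let $H:\mathbb R^n\times\mathbb R^{2n}\to\mathbb R$ be convex, and nondecreasing in its second argument on $\mathbb R^{2n}_+$. There are regular data with $N=2n$ for which, for all small $\beta$, problem (3) with $h(\pi)=H(\pi,\lambda(\pi))$ has a solution $\hat\pi$ satisfying*

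$$
\hat\pi_i=\max_{\pi\in\Pi}\pi_i=u_i>\underline\pi_i\quad\text{for some }i.
$$

*Proof.* Keep $z$, $S$, $I$ and $\pi^\circ$ from the proof of Lemma 8, and pick distinct $a,b\in I$. For small $\varepsilon$ and $-\varepsilon\le\tau_1<\tau_2\le\varepsilon$, use the box with sides

$$
Q_a=[\pi_a^\circ-1,\ \pi_a^\circ+\tau_2/z_a],\qquad Q_b=[\pi_b^\circ-1,\ \pi_b^\circ-\tau_1/z_b],
$$

with $Q_i=\{\pi_i^\circ\}$ for the other $i\in S$, and with $Q_i=[\pi^\circ_i-1,\pi^\circ_i+1]$ for $i\notin S$. Denote the resulting set of clearing prices by $\Pi(\tau_1,\tau_2)$. On this set,

$$
\tau(\pi):=z_a(\pi_a-\pi_a^\circ)=-z_b(\pi_b-\pi_b^\circ),
$$

and by (L) the range of $\tau$ is $[\tau_1,\tau_2]$. In fact, $\Pi(\tau_1,\tau_2)$ is the part of $\Pi(-\varepsilon,\varepsilon)$ where $\tau_1\le\tau(\pi)\le\tau_2$.

The undispatched agents have zero rent on $\Pi(\tau_1,\tau_2)$, so there $\lambda(\pi)=(\pi-q^-,0)$. This expression does not involve $\tau_1$ or $\tau_2$. The function

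$$
m(x):=\min\{H(\pi,(\pi-q^-,0)):\ \pi\in\Pi(-\varepsilon,\varepsilon),\ \tau(\pi)=x\}
$$

is finite and convex on $[-\varepsilon,\varepsilon]$. It is therefore monotone on some nondegenerate interval, which we take as $[\tau_1,\tau_2]$.

Some minimizer $\hat\pi$ of $h$ on $\Pi(\tau_1,\tau_2)$ then has $\tau(\hat\pi)\in\{\tau_1,\tau_2\}$. At either endpoint, one of $\pi_a,\pi_b$ is at its highest value and the other is at its lowest. In particular, these highest values are $u_a$ and $u_b$. Since $h$ is convex, Lemma 5(i) shows that $\hat\pi$ solves (3) for small $\beta$. ∎

## 4 The primal problem and its reserve

In [12], the dual penalty amounts to giving the ISO a small reserve. The calibrated problem has a similar interpretation.

**Proposition 12 (Calibrated primal ISO problem)** *If $h(\pi)=w^\top\pi$ with $w>0$, then (6) is the dual of*

$$
\begin{cases}\min\limits_{l,v,s}&p^\top l+W(v)+\underline\pi^\top s\\ \text{s.t.}&Al+v+s=d-\beta^2w\\ &(u-\underline\pi)^\top s\le\beta\\ &0\le l\le g,\quad s\ge0 .\end{cases}
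$$

*Proof.* Attach multipliers $\pi$ and $\theta\ge0$ to the first two constraints. The Lagrangian is bounded below in $s\ge0$ exactly when $\pi\le\underline\pi+\theta(u-\underline\pi)$. Minimizing in $l$ and $v$ then gives $D(\pi)-\beta\theta-\beta^2w^\top\pi$. ∎

The ISO may thus buy a reserve $s_i$ of each product at its lowest price. All products share a budget $\beta$, against which each unit is charged the disputed price range $u_i-\underline\pi_i$. The multiplier of this budget is $\theta$.

## 5 Networks, storage and ramps

We bound $\kappa$ through (9), by counting the multipliers that prevent clearing prices from being closed under minima.

Call a linear inequality *monotone* if it has at most one positive and at most one negative coefficient. If two vectors satisfy such an inequality, so does their minimum. To see this, write it as $ax_i-a'x_k\ge r$ with $a,a'\ge0$, and use the vector with the smaller $i$th component.

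**Lemma 13 (Few coupling multipliers)** *Suppose $\Pi$ is the projection of a convex set $\Omega\subseteq\mathbb R^n\times\mathbb R^m$ such that $(\min(\pi,\pi'),\gamma)\in\Omega$ whenever $(\pi,\gamma),(\pi',\gamma)\in\Omega$. Then $\nu(\Pi)\le m+1$.*

*Proof.* Suppose no clearing price lies below $t$. Consider the convex sets

$$
\Gamma_i=\{\gamma:(\pi,\gamma)\in\Omega\text{ for some $\pi$ with }\pi_i\le t_i\},\qquad i=1,\dots,n.
$$

If they had a common point, the minimum of the $n$ corresponding prices would be a clearing price below $t$. So their intersection is empty. By Helly's theorem in $\mathbb R^m$, some subfamily of at most $m+1$ of them has empty intersection. No clearing price meets the corresponding bounds. ∎

### 5.1 DC networks

Let $G$ be a connected simple graph on $n$ buses. Line $e$ has susceptance $b_e>0$, limit $F_e\in(0,\infty)$, and incidence vector $a_e=\mathbf e_{\rm head}-\mathbf e_{\rm tail}$. Put $L=\sum_eb_ea_ea_e^\top$. The DC model is the indicator function $W$ of

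$$
Y=\{L\phi:\ |b_ea_e^\top\phi|\le F_e\ \text{for all }e\},
$$

where $b_ea_e^\top\phi$ is the flow on $e$. A line is *congested* when its flow is at the limit. If $K$ is the set of congested lines at $v$, then

$$
U(v)=\{L\phi:a_e^\top\phi=0\text{ for }e\in K\}.
$$

A *circulation* is a vector $\gamma$ with $\sum_e\gamma_ea_e=0$. The dimension $c(G)$ of the space of circulations is the number of independent loops. We set $c_K=c(G)-c(G-K)$, where $G-K$ is obtained by deleting the lines in $K$. The number $c_K$ is at most the number of congested lines that lie on a cycle.

**Theorem 14 (The guarantee in DC networks)**

*(i) For regular data, let $K$ be the set of congested lines at an optimal dispatch. Then $\nu(\Pi)\le1+c_K$, so (10) holds with weight $1/(1+c_K)$. In particular, $\kappa\le1+c(G)$.*

*(ii) Whatever the susceptances and limits, $\kappa=1$ if and only if $G$ is a tree. In that case, for regular data, $\underline\pi_i$ is the highest dispatched bid at the buses that can be reached from $i$ without crossing a congested line in the direction of its flow.*

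*(iii) Suppose the buses are split into two nonempty connected sets $S$ and $T$, and $m$ buses of $T$ have a neighbor in $S$. For any susceptances, there are limits for which $\kappa\ge m$. In particular, for every $c\ge0$, the complete bipartite graph $K_{2,c+1}$ has $c$ independent loops and admits limits with $\kappa=c+1$.*

*Proof.* For item (i), orient the congested lines along their flows. Then $\pi\in\partial W(v^*)$ if and only if $L\pi=\sum_{e\in K}\mu_eb_ea_e$ for some $\mu\ge0$. (See [1] for the circuit interpretation of these conditions.) Put $\mu_e=0$ off $K$ and $\gamma_e=b_e(a_e^\top\pi-\mu_e)$. The condition becomes the existence of a circulation $\gamma$ such that

$$
b_ea_e^\top\pi=\gamma_e\quad(e\notin K),\qquad b_ea_e^\top\pi\ge\gamma_e\quad(e\in K).\tag{11}
$$

For fixed $\gamma$, conditions (11) and $\pi\in Q$ form a system of monotone inequalities.

If $\eta$ is a circulation that vanishes on $K$, then (11) gives

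$$
\sum_e\eta_e\gamma_e/b_e=\pi^\top\sum_e\eta_ea_e=0 .
$$

So, for the inner product with weights $1/b_e$, the vector $\gamma$ is orthogonal to the circulations of $G-K$. It therefore lies in a subspace of dimension $c_K$. Lemma 13 and (9) complete item (i).

If $G$ is a tree, item (i) gives $\kappa=1$, and $\gamma=0$ in (11). Let $t_i$ be the highest bid described in item (ii), with $t_i=-\infty$ if there is none. By (11), every $\pi\in\Pi$ satisfies $\pi\ge t$. Both $t$ and $\pi-M\mathbf 1$ are equal across uncongested lines and nondecreasing along congested ones. For $M>0$, their maximum therefore satisfies (11). It also lies between $q^-$ and $\pi$, so it is a clearing price. Letting $M\to\infty$ and using regularity gives $t=\underline\pi$.

Suppose now that $G$ has a cycle. The set $Y$ is a polytope, with $0$ in its interior relative to the hyperplane $\mathbf 1^\top v=0$. Let $\psi^e$ solve $L\psi^e=a_e$, so that the flow on $e$ is $b_e(\psi^e)^\top v$.

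If $e$ is a bridge, then $\psi^e$ is constant on each side of $e$. Hence $(\psi^e)^\top a_{e'}=0$ for every line $e'$ on a cycle. If all facets of $Y$ came from bridges, $Y$ would contain the line $\mathbb Ra_{e'}$, which is impossible. So some facet comes from a line $e$ that is not a bridge. Write $\psi=\psi^e$. At a relative interior point $v$ of that facet,

$$
U(v)=\{z:\mathbf 1^\top z=0,\ \psi^\top z=0\}.
$$

The vector $\psi$ is not constant. At each bus other than the ends of $e$, its value is a weighted average of the neighboring values. If $\psi$ took only two values, each such bus would have the same value as all its neighbors. Then $e$ would be the only line between the two level sets, hence a bridge.

There are therefore buses with $\psi_i<\psi_j<\psi_k$. The vector supported on them with

$$
(z_i,z_j,z_k)=(\psi_k-\psi_j,\ \psi_i-\psi_k,\ \psi_j-\psi_i)
$$

belongs to $U(v)$. It is elementary, because the two equations have rank two on its support. It has two positive entries, so $\kappa\ge2$.

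For item (iii), take $\phi^\circ$ with distinct entries. Set $F_e=|b_ea_e^\top\phi^\circ|$ for the lines within $T$, and take strictly larger limits than the flows on the other lines. At $v=L\phi^\circ$, we have $U(v)=\{L\phi:\phi_T=0\}$, because $T$ is connected and $L\mathbf 1=0$.

The block $L_{SS}$ is an irreducible nonsingular M-matrix, so its inverse has positive entries. Fix $k\in S$ and put $\phi_T=0$, $\phi_S=-L_{SS}^{-1}\mathbf e_k<0$. The vector $z=L\phi$ equals $-1$ at $k$ and vanishes on $S\setminus\{k\}$. On $T$, it is positive exactly at the $m$ neighbors of $S$.

Every vector of $U(v)$ that vanishes on $S\setminus\{k\}$ is a multiple of $z$, since $L_{SS}$ is invertible. Hence $z$ is elementary and $\kappa\ge m$. In $K_{2,c+1}$, take as $S$ one bus from the side with two buses. Then $m=c+1$, and item (i) gives equality. ∎

In a DC network, $\partial W(v)$ is invariant under addition of multiples of $\mathbf 1$. The bids in Lemma 8 and Proposition 11 can therefore be taken positive.

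### 5.2 Storage, losses and side constraints

Transport networks with linear losses and storage over several periods are described by generalized flows. Such models may have additional constraints, like emission caps.

**Proposition 15 (Generalized flows with side constraints)** *Suppose the model is*

$$
W(v)=\min_f\{\,c^\top f:\ Mf=(v,0),\ Rf=r,\ f^-\le f\le f^+\,\},
$$

*where each column of $M$ has at most one positive and at most one negative entry, and $R$ has $m$ rows. Then $\kappa(W)\le m+1$.*

*Proof.* Let $f^*$ attain $W(v^*)$. By duality, $\pi\in\partial W(v^*)$ if and only if there are $\rho$ and $\gamma\in\mathbb R^m$ for which the reduced cost

$$
c-M^\top(\pi,\rho)-R^\top\gamma
$$

is nonpositive where $f^*>f^-$ and nonnegative where $f^*<f^+$. For fixed $\gamma$, these conditions and $\pi\in Q$ are monotone inequalities in $(\pi,\rho)$. Projecting out $\rho$ gives a set $\Omega$ as in Lemma 13, and (9) applies. ∎

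With $m=0$, the least-price theorem holds for any number of buses, periods and storage devices. Ramping limits behave differently.

**Example 16 (One ramp-limited unit)** Consider $n$ periods at one bus, and let $W$ be the indicator function of

$$
\{v:\ 0\le v_t\le n+1,\ |v_{t+1}-v_t|\le1\}.
$$

At $v=(1,2,\dots,n)$, all $n-1$ ramping limits are active and no capacity bound is. Thus $U(v)=\mathbb R\mathbf 1$ and $\kappa=n$. A single slow unit can put the prices of all periods in conflict. With slack variables, the ramping limits are $n-1$ side constraints, so the bound in Proposition 15 is attained. □

## Concluding Remarks

For linear dispatch models with clearing prices bounded below, the coupling number determines exactly how much of the least-price theorem of [12] can be retained. When $\kappa=1$, every penalty satisfying Assumption 2(b) selects the least price. When $\kappa\ge2$, the best guaranteed weight is $1/\kappa$. The calibrated regularization attains it, whereas convex penalties of prices and rents fixed in advance guarantee no positive weight. In DC networks, the guarantee is controlled by the congested loops rather than by the number of buses.

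Like Theorems 5 and 15 of [12], these results concern the ISO problem for given bids. The thresholds for $\alpha$ and $\beta$ depend on those bids, and we make no claim about the equilibria of the upper-level game.
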